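\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Random relaxation gives the method of ellipcenters an accelerated asymptotic rate for convex quadratic minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\textbf{Abstract.} On a strongly convex quadratic with condition number $\kappa$, the method of ellipcenters (ME) is the conjugate gradient method restarted every $s=2$ steps. Relaxation makes it much faster in experiments, although the known convergence factors remain of the form $1-O(1/\kappa)$. We draw the relaxation parameters independently and uniformly from $(0,2)$. We prove that, for every symmetric positive definite matrix and every starting point, the asymptotic convergence factor is then almost surely at most $\exp(-c/\sqrt\kappa)$, where $c>0$ is an absolute constant. For restart lengths $s\ge3$ we obtain the factor $\exp(-c\min\{1,s/\sqrt\kappa\})$ under an explicit condition on the eigenvalues, which almost every matrix satisfies. For $s\le\sqrt\kappa$ this is, per matrix--vector product, the order of the Chebyshev bound for conjugate gradients without restarts. A fixed parameter gives no such guarantee: for every $\theta\in(0,1)$ and every large $\kappa$, there is a $3\times3$ matrix on which relaxed ME has an asymptotic factor at least $1-(8+o(1))/\kappa$ from almost every starting point. To first order, this is the worst case of ME itself.

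\section{Introduction}

We study what relaxation can do for the Method of Ellipcenters (ME) \cite{BCFG,BGO} on the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\frac12x^TAx-b^Tx,
\end{equation}
where $A$ is symmetric positive definite with condition number $\kappa$. Let $x_*$ be the solution and $g_k=\nabla f(x_k)$. For \eqref{prob}, the ellipcenter computed at $x_k$ is the point
\begin{equation}\label{tilde}
\tilde x_{k+1}=\operatorname{argmin}\big\{f(x):x\in x_k+\operatorname{span}\{g_k,Ag_k,\ldots,A^{s-1}g_k\}\big\}
\end{equation}
with $s=2$, see \cite{BGO}. For general $s$, setting $x_{k+1}=\tilde x_{k+1}$ gives the optimum $s$-gradient method of Forsythe \cite{Forsythe}, that is, conjugate gradients (CG) restarted every $s$ steps.

Behling, Guigues, and Oviedo \cite{BGO} introduced RelaxME, which takes
\begin{equation}\label{relax}
x_{k+1}=(1-\theta_k)x_k+\theta_k\tilde x_{k+1}
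\end{equation}
with a fixed $\theta_k=\theta\in(0,1]$. Their rate bounds are of the form $1-O(1/\kappa)$ and are best for $\theta=1$. Their experiments suggest something much stronger. For $n=1000$ and $\kappa=e^3,e^6,e^9,e^{12}$, ME needs about $49$, $846$, $16712$, and $329494$ iterations, whereas RelaxME with $\theta=0.9$ needs about $34$, $184$, $874$, and $3902$. The second sequence grows like $\sqrt\kappa$. This raises the question of whether relaxation alone can recover the acceleration that CG loses by restarting.

For the Cauchy method ($s=1$), relaxation has a long history. Raydan and Svaiter \cite{RS} proposed to draw $\theta_k$ at random from $(0,2)$ in order to break the zigzag described by Akaike \cite{Akaike}. They proved convergence and observed a large gain. Fixed parameters, and the chaotic dynamics they produce, are studied in \cite{HPWZ,DA,CKRS}. Rates of order $\sqrt\kappa$ are known for gradient methods whose stepsizes follow a distribution built from known or estimated spectral bounds \cite{PZ,Kalousek}. For $s\ge2$, the limiting directions of the unrelaxed iteration are the subject of Forsythe's conjecture, recently settled in \cite{CST}. We know of no bound better than $1-O(1/\kappa)$ for \eqref{tilde}--\eqref{relax} with a fixed $s\ge2$.

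We make three contributions. To state them, let $\rho_s$ be the worst-case contraction factor of the unrelaxed method on the given matrix $A$.

The first concerns ME with independent parameters $\theta_k$ uniform on $(0,2)$, which we call RandME. Theorem \ref{main} shows that, for every $A$ and every $x_0$, almost surely
\[
\limsup_{k\to\infty}\|x_k-x_*\|_A^{1/k}\le\exp\big(-c\sqrt{1-\rho_2}\big),
\]
with an absolute constant $c>0$. The gap $1-\rho_2$, which can be as small as about $8/\kappa$, is thus replaced by its square root. This order is sharp whenever $\rho_2$ is close to $1$.

The second, Theorem \ref{long}, gives the same conclusion for every $s\ge3$, with the same constant, for matrices satisfying the generic condition (G) of Section \ref{sec:long}. For $s\le\sqrt\kappa$, the asymptotic cost is then $O(\sqrt\kappa)$ matrix--vector products per digit, whatever the restart length.

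The third, Theorem \ref{fixed}, shows that no fixed $\theta\in(0,1)$ has this property. For every large $\kappa$ there is a $3\times3$ matrix on which RelaxME, from almost every starting point, is asymptotically as slow as the worst case of ME, to first order in $1/\kappa$.

All three results concern asymptotic rates in exact arithmetic. We do not bound the length of the transient.

The proof rests on the polynomial of degree $s$ that is smallest on the spectrum among those equal to $1$ at the origin. There is an invariant family of gradients on which the method uses this polynomial as a preconditioner and behaves exactly like the relaxed Cauchy method in dimension two. We show that uniform random relaxation makes this family attracting, and that the family can be reached by finitely many suitably chosen parameters. This yields the fast rate with positive probability from every starting point. A variational principle of Furstenberg and Kifer \cite{FK} then raises the probability to one. The description of gradient methods by spectral weights goes back to \cite{Akaike,Forsythe}. The combination of reachability with negative transversal exponents is familiar from stochastic population models \cite{BS}, and our local stability argument follows the pattern of random stable manifold theorems \cite{Ruelle}.

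Section \ref{sec:rand} presents RandME, its properties, and its convergence. Section \ref{sec:long} treats longer restarts and Section \ref{sec:fixed} treats fixed parameters. The Appendix contains the analysis of a scalar Markov chain.

\section*{Notation and terminology}

We write $\|x\|_A=\sqrt{x^TAx}$, and $\sigma(A)$ is the set of distinct eigenvalues of $A$. Given $s$ and a finite set $S\subset(0,\infty)$, let
\[
\rho(S)=\min_{\deg P\le s,\ P(0)=1}\ \max_{\lambda\in S}|P(\lambda)|,\qquad
\gamma(S)=\frac{1-\rho(S)}{1+\rho(S)}.
\]
Then $\rho_s=\rho(\sigma(A))$, see \cite{Greenbaum}. Comparison with the Chebyshev polynomial gives, for $S\subset\sigma(A)$,
\begin{equation}\label{cheb}
\gamma(S)\ge\gamma(\sigma(A))\ge\tanh^2(s/\sqrt\kappa),\qquad
\tfrac12(1-\rho_s)\le\gamma(\sigma(A))\le1-\rho_s.
\end{equation}
A constant is \emph{absolute} if it depends on none of $A$, $b$, $n$, $s$, and $x_0$.

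\section{RandME}\label{sec:rand}

\subsection{Motivation and algorithm}

Every $\theta_k\in(0,2)$ in \eqref{relax} decreases $f$. Algorithm \ref{alg} applies the random choice of \cite{RS} to the step \eqref{tilde}. It uses no spectral information and keeps only $x_k$ from one iteration to the next. We allow any $s$, because the lemmas below hold for all $s$ and the case $s=1$ is needed to treat $s=2$.

\begin{algorithm}[ht]
\caption{Randomly relaxed restarted CG (RandME when $s=2$)}\label{alg}
\begin{algorithmic}[1]
\Require $A$ symmetric positive definite, $b,x_0\in\R^n$, and $s\ge1$
\For{$k=0,1,2,\ldots$}
\State Compute $\tilde x_{k+1}$ by \eqref{tilde}
\State Draw $\theta_k$ uniformly from $(0,2)$, independently of the past
\State $x_{k+1}=(1-\theta_k)x_k+\theta_k\tilde x_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the method}

The \emph{state} of a gradient $g\ne0$ is the vector $W=(W_\lambda)_{\lambda\in\sigma(A)}$ of squared norms of its projections onto the eigenspaces. The gradient at the point \eqref{tilde} is $P(A)g$, where $P=P_W$ has degree at most $s$ and
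\begin{equation}\label{orth}
P(0)=1,\qquad\sum_\lambda W_\lambda P(\lambda)\lambda^l=0\quad(0\le l<s).
\end{equation}
A step with parameter $\theta$ therefore produces the state
\begin{equation}\label{step}
W'_\lambda=\big(1-\theta+\theta P_W(\lambda)\big)^2W_\lambda.
\end{equation}

We use the following standard facts on orthogonal polynomials. If the support of $W$ has at least $s$ points, then \eqref{orth} is a positive definite linear system for the coefficients of $P$, and $P$ has $s$ simple roots in the convex hull of the support. If the support has more than $s$ points, then $P$ is positive at the smallest one and has strictly alternating signs at some $s+1$ of them. If it has at most $s$ points, then $P$ vanishes on it, and we choose $P$ with all its roots in the support.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(A)] The right-hand side of \eqref{step} is continuous in $(W,\theta)$, and $P_W(\lambda)$ is continuous in $W$ wherever $W_\lambda>0$.
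\item[(B)] If the initial state has support $S$, then almost surely
\[
\limsup_{k\to\infty}\tfrac1k\ln\|g_k\|\le-\gamma(S)/3.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(A) The polynomials $P_W$ form a bounded family, by the location of their roots. If $W^j\to W$, every limit of the $P_{W^j}$ satisfies \eqref{orth}. Since the minimizer \eqref{tilde} is unique, this limit agrees with $P_W$ on the support of $W$. Both claims follow.

(B) As in \cite{BGO}, the Pythagorean theorem gives
\begin{align*}
\|x_{k+1}-x_*\|_A^2&=(1-\theta_k)^2\|x_k-x_*\|_A^2+\theta_k(2-\theta_k)\|\tilde x_{k+1}-x_*\|_A^2\\
&\le\big[1-\theta_k(2-\theta_k)(1-\rho(S)^2)\big]\|x_k-x_*\|_A^2.
\end{align*}
Now use $1-\rho(S)^2\ge\gamma(S)$, $\E[\theta_k(2-\theta_k)]=2/3$, and the law of large numbers.
\end{proof}

We next describe the invariant family. Fix $S\subset\sigma(A)$ with more than $s$ points, and write $\rho=\rho(S)$ and $\gamma=\gamma(S)$. By the alternation theorem, the polynomial $P^*$ attaining $\rho$ satisfies $P^*(\xi_i)=(-1)^i\rho$ on an \emph{alternation set} $\Xi=\{\xi_0<\cdots<\xi_s\}\subset S$. Its roots lie in $(\xi_0,\xi_s)$, so $\xi_0=\min S$ and $\xi_s=\max S$. Put
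\[
E_\pm=\{\lambda\in S:P^*(\lambda)=\pm\rho\},\qquad\varphi=\frac{1-P^*}{1+\rho}.
\]
Then $\varphi(0)=0$, $\varphi=\gamma$ on $E_+$, $\varphi=1$ on $E_-$, and $\gamma<\varphi<1$ on the rest of $S$.

Let $W(E_\pm)$ be the total weight of $E_\pm$, and let $p^\pm$ be the restrictions of $W$ to $E_\pm$, normalized to have mass one. We call a state \emph{balanced} if it is supported in $E_+\cup E_-$, both weights are positive, and $p^+$ and $p^-$ have the same moments up to order $s-1$.

\begin{lemma}\label{balanced}
For a balanced state, define
\[
y=\sqrt{\frac{W(E_-)}{W(E_+)}},\quad m=\frac{\gamma+y^2}{1+y^2},\quad t=\frac\theta m,\quad u_+=1-\gamma t,\quad u_-=1-t.
\]
Then $P_W=1-\varphi/m$, and a step multiplies the weights on $E_\pm$ by $u_\pm^2$. If $u_+u_-\ne0$, the new state is balanced, has the same $p^\pm$, and satisfies
\begin{equation}\label{chain}
y'=y\,|u_-/u_+|.
\end{equation}
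\end{lemma}

\begin{proof}
The choice of $m$ gives $W(E_+)(1-\gamma/m)+W(E_-)(1-1/m)=0$. Multiplying by the common moment of order $l<s$ gives \eqref{orth} for $1-\varphi/m$. The rest follows from \eqref{step}.
\end{proof}

With $\theta$ uniform on $(0,2)$, \eqref{chain} is a Markov chain on $(0,\infty)$ that depends only on $\gamma$. Set $P_+=1-\gamma/m$, $P_-=1-1/m$, and
\[
J_\pm=1-\frac{2\theta P_\pm}{u_\pm},\qquad
J=\frac{\partial\ln y'}{\partial\ln y}=1-\frac{2\theta P_+P_-}{u_+u_-}.
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{scalar}
There are absolute constants $\gamma_0,c_1,C_1>0$ with $\gamma_0\le1/3$ such that the following holds for $\gamma\le\gamma_0$. The chain \eqref{chain} has an ergodic stationary law with $\E|\ln y|<\infty$ that gives positive mass to $(0,1)$. Under this law,
\begin{itemize}
\item[(A)] $r(\gamma):=\E\ln|u_+|$ satisfies $-C_1\sqrt\gamma\le r(\gamma)\le-c_1\sqrt\gamma$;
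\item[(B)] $\E\ln|1-\beta t|<r(\gamma)$ for every $\beta\in(\gamma,1)$;
\item[(C)] $\E\ln|J_+|$, $\E\ln|J_-|$, and $\E\ln|J|$ are negative.
\end{itemize}
\end{lemma}

A state is \emph{reachable} from $W$ if it results from finitely many steps \eqref{step} with parameters in $(0,2)$. We now show that the balanced family attracts.

\begin{lemma}\label{stable}
Let the initial state have support $S$ with $\gamma=\gamma(S)\le\gamma_0$. If a balanced state with support $\Xi$ is reachable from it, then
\begin{equation}\label{posprob}
\lim_{k\to\infty}\tfrac1k\ln\|g_k\|=r(\gamma(S))\quad\text{with positive probability.}
\end{equation}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $S$ and $s$.

\emph{Coordinates.} Let $\chi(\lambda)=\prod_i(\lambda-\xi_i)$. A signed measure on $\Xi$ that annihilates the polynomials of degree less than $s$ is a multiple of $(1/\chi'(\xi_i))_i$. Hence there is exactly one balanced pair $p=(p^+,p^-)$ supported on $\Xi$, which we call $p_*$. Given a reference value $y>0$, we describe a state, up to scaling, by $z=(v,p-p_*,o)$, where
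\[
e^{2v}y^2=\frac{W(E_-)}{W(E_+)},\qquad o_\lambda=\frac{W_\lambda}{W(E_+)}\quad(\lambda\in S\setminus(E_+\cup E_-)).
\]
One step, with the reference value updated by \eqref{chain}, defines a map $z'=\Phi_{y,\theta}(z)$.

The coordinate space is the direct sum of two subspaces. In $\mathcal H$, the pair $p$ is supported on $\Xi$. In $\mathcal N$, we have $v=0$, $o=0$, and equal moments of $p^\pm$ up to order $s-1$. Write $z=\Delta+\nu$ accordingly. For a small $\delta_0$, let $\mathcal N_0$ be the convex set of $\nu\in\mathcal N$ with $|\nu|\le\delta_0$ and nonnegative weights. If $z$ comes from a state and $|\nu|\le\delta_0$, then $\nu\in\mathcal N_0$. By Lemma \ref{balanced}, $\Phi_{y,\theta}$ fixes every point of $\mathcal N_0$. It also preserves $\mathcal H$.

\emph{Local bounds.} Normalize $W(E_+)=1$. On $\mathcal N_0$, the matrix of the system \eqref{orth} has smallest eigenvalue at least a constant times $\min\{1,y^2\}$. Consequently, for a large constant $C$ and
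\[
K=C\left(\frac{y+1/y}{\min\{1,|u_+|,|u_-|\}}\right)^{C},
\]
the map $\Phi_{y,\theta}$ is holomorphic on the complex ball of radius $1/K$ about each $\nu\in\mathcal N_0$, with $|\Phi_{y,\theta}-\nu|\le1$ there. Let $M$ be the restriction of $D\Phi_{y,\theta}(0)$ to $\mathcal H$. After enlarging $C$, Cauchy's estimates give, for $\nu\in\mathcal N_0$ and $K|\Delta|\le1$,
\begin{equation}\label{local}
\Delta'=(M+R)\Delta,\quad\|M\|\le K,\quad\|R\|\le K(|\Delta|+|\nu|),\quad|\nu'-\nu|\le K|\Delta|,
\end{equation}
and likewise
\begin{equation}\label{growth}
W'(E_+)=u_+^2W(E_+)\big(1+O(K|\Delta|)\big).
\end{equation}
Let $(y_k,\theta_k)$ be the stationary sequence of Lemma \ref{scalar}, with corresponding $M_k$ and $K_k$. Then $\E\ln K_0<\infty$, so $\ln K_k=o(k)$ almost surely.

\emph{The linear part.} The matrix $M$ is triangular in a fixed basis. First, it multiplies $o_\lambda$ by $(1-t\varphi(\lambda))^2/u_+^2$. Second, on states supported on $\Xi$, put $X_i^2=|\chi'(\xi_i)|W_{\xi_i}$. By \eqref{orth},
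\begin{equation}\label{face}
P(\xi_i)=(-1)^i\Lambda/X_i^2
\end{equation}
with a common $\Lambda>0$. Since $X_i'=X_i|1-\theta+\theta P(\xi_i)|$, the linearization multiplies $\ln(X_i/X_j)$ by $J_+$ if $i,j$ are both even, and by $J_-$ if both are odd. These ratios determine $p$. Third, when $o=0$ and $p=p_*$, it multiplies $v$ by $J$.

The top Lyapunov exponent of a product of triangular matrices is the largest of the exponents of the diagonal entries. It is negative by Lemma \ref{scalar}(B) and (C).

\emph{The nonlinear iteration.} Choose $N$ with $\E\ln\|M_{N-1}\cdots M_0\|<0$. By monotone convergence, there is $\delta\in(0,\min\{1,\delta_0\})$ such that $\E\ln Z_0<0$, where
\[
Z_i=\|M_{i+N-1}\cdots M_i\|+\delta\prod_{j=i}^{i+N-1}2K_j.
\]
As long as
\begin{equation}\label{proviso}
|\Delta_j|+|\nu_j|\le\delta\quad\text{and}\quad K_j|\Delta_j|\le1,
\end{equation}
\eqref{local} gives $|\Delta_{i+N}|\le Z_i|\Delta_i|$. Take the geometric mean of the bounds obtained from the $N$ ways of cutting time into blocks of length $N$. The ergodic theorem yields $|\Delta_k|\le\Gamma e^{-ak}|\Delta_0|$, where $a>0$ and the almost surely finite number $\Gamma$ depends only on the sequence $(y_j,\theta_j)$. Since $\sum_kK_ke^{-ak}<\infty$, induction shows that \eqref{proviso} holds forever if $|z_0|$ is below a positive random threshold. In that case \eqref{growth} and $\ln y_k=o(k)$ give $\frac1k\ln\|g_k\|\to r(\gamma)$.

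\emph{Conclusion.} By Fubini's theorem there are $y_0\in(0,1)$ and a neighborhood $\mathcal U$ of the balanced state on $\Xi$ with parameter $y_0$ such that \eqref{posprob} holds from every state in $\mathcal U$. That balanced state is reachable from any other one on $\Xi$. Indeed, in one step \eqref{chain} can decrease $y$ to any smaller positive value, and it can multiply $y$ by $3/2$ when $y\le1$. By continuity, an open set of finite parameter sequences leads from the initial state into $\mathcal U$. The Markov property completes the proof.
\end{proof}

It remains to study reachability. A step is \emph{regular} if it leaves the support unchanged, which is the case for all but finitely many $\theta$. Let $W$ have more than $s$ support points. Two of them, $\lambda$ and $\lambda'$, are \emph{locked} at $W$ if $P(\lambda)=P(\lambda')$ at $W$ and at every state reachable by regular steps. This is an equivalence relation, and we call its classes the \emph{classes} of $W$.

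Approximating arbitrary steps by regular ones shows that a locked pair satisfies $P(\lambda)=P(\lambda')$ at every reachable state with at least $s$ support points. This remains true when $\lambda$ and $\lambda'$ have left the support.

\begin{lemma}\label{delete}
Let $W$ have support $S$ with $|S|>s$, and let $S_0$ be one of its classes. Then a state with support $S\setminus S_0$ is reachable from $W$.
\end{lemma}

\begin{proof}
Fix $\lambda\in S_0$. If $P(\lambda)\ge1/2$, then $P(\lambda')<0$ for some $\lambda'$ in the support. The step $\theta=1/(1-P(\lambda'))$ deletes $\lambda'$ and keeps $\lambda$. Repeating this, we arrive at $P(\lambda)<1/2$, at the latest when at most $s$ points remain. By Lemma \ref{basic}(A), this inequality survives a small perturbation that makes all steps regular. It also survives additional steps with small parameters. Hence, for every large $k$, it holds on a nonempty open set of regular sequences $(\theta_0,\ldots,\theta_{k-1})$.

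For $\lambda'\in S\setminus S_0$, the value of $P(\lambda')-P(\lambda)$ after $k$ regular steps is a rational function of the parameters. It is not identically zero for some $k$, and hence for all larger $k$. We can therefore reach a state with support $S$ at which $P(\lambda)<1/2$ and all these differences are nonzero. The step $\theta=1/(1-P(\lambda))\in(0,2)$ deletes exactly $S_0$.
\end{proof}

\begin{lemma}\label{twovalues}
From any state with more than $s$ support points, one can reach a state with more than $s$ support points on whose support $P$ takes exactly two values. In particular, from a state with support $\Xi$ one can reach a balanced state with support $\Xi$.
\end{lemma}

\begin{proof}
Among the reachable states with more than $s$ support points, take one with the smallest support and, subject to this, with the fewest classes. Regular steps then change neither the classes nor the normalized weights within a class.

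For a class $a$, let $W_a$ be its weight, $P_a$ the value of $P$ on it, and $\mu_a\in\R^s$ the vector of its normalized moments of orders $0,\ldots,s-1$. By Lemma \ref{delete} and minimality, removing any class leaves at most $s$ points. Hence every proper subfamily of the $\mu_a$ is linearly independent. Relation \eqref{orth} reads $\sum_aW_aP_a\mu_a=0$. Thus $W_aP_a=\Lambda c_a$, with nonzero constants $c_a$ and a number $\Lambda>0$ that depends on the state. With $X_a=\sqrt{W_a/|c_a|}$, we obtain
\[
P_a=\pm\Lambda/X_a^2,\qquad X_a'=\big|(1-\theta)X_a\pm\theta\Lambda/X_a\big|,
\]
where the sign is that of $c_a$. Two classes of the same sign with equal $X$ would be locked, so this never occurs along regular steps.

For two classes $a,a'$ of the same sign, consider $\theta=1/(1+\sqrt{P_aP_{a'}})\in(0,1)$. This step gives
\[
X'_a=X'_{a'}=\theta\Lambda\,|1/X_a\pm1/X_{a'}|.
\]
It is regular unless some negative class has $X^2=X_aX_{a'}$. If there were several negative classes, two with consecutive values of $X$ would give a regular step, a contradiction. So there is one negative class. A regular step close to the one that deletes it makes its $X$ smaller than all the others. Two positive classes would now give a regular step as well. Hence there are exactly two classes.

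If the support is $\Xi$, the two classes are $\Xi\cap E_\pm$, and \eqref{orth} says that the state is balanced.
\end{proof}

\subsection{Convergence analysis}

The following lemma turns positive probability into probability one.

\begin{lemma}\label{zeroone}
Let $a\in\R$. If $\limsup_k\frac1k\ln\|g_k\|\le a$ with positive probability from every state, then this holds almost surely from every state.
\end{lemma}

\begin{proof}
The normalized states form a Markov chain on the unit simplex. The total weight is multiplied at each step by $(1-\theta)^2+\theta^2\sum_\lambda W_\lambda P_W(\lambda)^2$, which is bounded above and is at least $(1-\theta)^2$. Let $\psi(W)$ be half the mean of its logarithm over $\theta$. By Lemma \ref{basic}(A), the chain is Feller and $\psi$ is continuous. The martingale law of large numbers gives, almost surely,
\[
\ln\|g_k\|=\sum_{j<k}\psi(W^j)+o(k),
\]
where $W^j$ is the $j$-th normalized state.

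For a Feller chain on a compact metric space, from any initial point, the upper limit of the time averages of a continuous function $\psi$ is almost surely at most $\max_\pi\int\psi\,d\pi$, the maximum being over stationary laws \cite{FK}. This maximum is attained at an ergodic law $\pi$. From $\pi$-almost every state, $\frac1k\ln\|g_k\|\to\int\psi\,d\pi$ almost surely. The hypothesis, applied to one such state, gives $\int\psi\,d\pi\le a$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There are absolute constants $c,C,\gamma_0>0$ such that the following holds for Algorithm \ref{alg} with $s\le2$, and in particular for RandME, for every symmetric positive definite matrix $A$.
\begin{itemize}
\item[(A)] For every $x_0\in\R^n$, almost surely
\begin{equation}\label{rate}
\limsup_{k\to\infty}\|x_k-x_*\|_A^{1/k}\le\exp\big(-c\sqrt{1-\rho_s}\big)\le\exp\Big(-c\tanh\frac{s}{\sqrt\kappa}\Big).
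\end{equation}
\item[(B)] If $1-\rho_s\le\gamma_0$ and $g_0$ has a nonzero component in every eigenspace, then with positive probability
\[
\lim_{k\to\infty}\|x_k-x_*\|_A^{1/k}\ge\exp\big(-C\sqrt{1-\rho_s}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to prove \eqref{posprob} for every state whose support $S$ satisfies $\gamma(S)\le\gamma_0$. Indeed, (B) then follows from Lemma \ref{scalar}(A). For (A), use Lemma \ref{basic}(B) when $\gamma(S)>\gamma_0$. By \eqref{cheb}, the hypothesis of Lemma \ref{zeroone} then holds with
\[
a=-\min\{c_1,\sqrt{\gamma_0}/3\}\sqrt{\gamma(\sigma(A))},
\]
which gives \eqref{rate}. Moreover, by Lemmas \ref{stable} and \ref{twovalues}, \eqref{posprob} holds as soon as some state with support $\Xi$ is reachable.

\par\textbf{Case $s=1$.} Here $P$ is injective, so no pair is locked. Lemma \ref{delete} removes the points outside $\Xi$ one at a time.

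\par\textbf{Case $s=2$ with a locked pair $\lambda,\lambda'$.} Put $q(\xi)=\xi(\lambda+\lambda'-\xi)$. At every reachable state with at least two support points, $P=1-\tau q$ for some $\tau>0$. By \eqref{orth},
\[
\tau=\sum_\xi W_\xi\Big/\sum_\xi W_\xi q(\xi).
\]
The gradients therefore follow Algorithm \ref{alg} with $s=1$ and matrix $q(A)$, and the classes are the level sets of $q$.

Delete all classes except the two on which $q$ is smallest and largest. As $P$ cannot vanish on both, at least three points remain, and $P$ has signs $+,-,+$ on three of them. So the strictly concave function $q$ attains its minimum over $S$ at two points, which must be $\min S$ and $\max S$. Hence
\begin{equation}\label{mirror}
\lambda+\lambda'=\min S+\max S,
\end{equation}
and $q>0$ on $S$. The polynomial $1-2q/(\min_Sq+\max_Sq)$ alternates at three points, so $\gamma(S)=\min_Sq/\max_Sq$. This is also the value of $\gamma$ for the set $q(S)$ and $s=1$. Thus \eqref{posprob} follows from the previous case.

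\par\textbf{Case $s=2$ with no locked pair.} If $\xi_0+\xi_2-\xi_1$ belongs to $S\setminus\Xi$, delete it first. By \eqref{mirror}, at no later stage can a point outside $\Xi$ be locked with a point of $\Xi$. Lemma \ref{delete} therefore removes all the remaining points outside $\Xi$.
\end{proof}

\section{Conjugate gradients with longer restarts}\label{sec:long}

The restriction $s\le2$ was used only to handle locked pairs. For larger $s$ we exclude them by the following condition.

\begin{description}
\item[(G)] For any $s+1$ eigenvalues $\xi_0<\cdots<\xi_s$ of $A$, the polynomial $q$ of degree at most $s$ with $q(\xi_i)=(-1)^i$ takes pairwise distinct values, all different from $\pm1$, at the other points of $\sigma(A)$.
\end{description}

Condition (G) excludes finitely many nontrivial algebraic relations among the eigenvalues. It therefore holds for almost every symmetric positive definite matrix, simultaneously for all $s$.

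\begin{lemma}\label{unlocked}
Under (G), a state with at least $s+2$ support points has no locked pair.
\end{lemma}

\begin{proof}
Take a counterexample $W$ with smallest support $S$, and a locked pair $\lambda,\lambda'$. Let $W^*$, with support $S^*$, be the state given by Lemma \ref{twovalues}. Its polynomial alternates between two values at $s+1$ points of $S^*$, so it is a nonconstant affine function of the corresponding $q$. By (G), $|S^*|=s+1$ and every pair locked at $W$ lies in $S^*$.

Each point of $S\setminus S^*$ is thus a class by itself, and deleting it leaves $\lambda,\lambda'$ locked. By minimality, $S=S^*\cup\{\lambda_*\}$.

Let $\chi$ be the monic polynomial with roots $S$. For states supported in $S$, \eqref{orth} gives
\[
W_\xi P(\xi)=\ell(\xi)/\chi'(\xi)\qquad(\xi\in S),
\]
where $\ell$ is a polynomial of degree at most one that depends on the state. Along regular steps from $W$, the ratio $W_\lambda/W_{\lambda'}$ is constant and $P(\lambda)=P(\lambda')$. Hence $\ell$ stays in a fixed one-dimensional space. By continuity this is also true at $W^*$, where $\ell\ne0$ and $\ell(\lambda_*)=0$.

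It follows that $P(\lambda_*)=0$ along all regular steps from $W$. By continuity the same holds at $W^*$ and after any regular step from $W^*$. But $W^*$ is balanced for the set $S^*$. At these states $P=1-\varphi/m$, with $\varphi$ fixed and $m$ varying, which is a contradiction.
\end{proof}

\begin{theorem}\label{long}
Let $s\ge3$ and let $A$ satisfy (G). Then both conclusions of Theorem \ref{main} hold for Algorithm \ref{alg}, with the same absolute constants.
\end{theorem}

\begin{proof}
By Lemmas \ref{unlocked} and \ref{delete}, the points outside $\Xi$ can be deleted one at a time from any state with more than $s$ support points. The first paragraph of the proof of Theorem \ref{main} applies.
\end{proof}

Replacing $W_\lambda$ by $\lambda W_\lambda$ turns the optimality conditions of the minimal residual method into \eqref{orth}. Theorems \ref{main} and \ref{long} therefore also hold, under the same hypotheses, for randomly relaxed restarted MINRES.

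\section{Slow convergence of RelaxME from almost every starting point}\label{sec:fixed}

We now fix $\theta\in(0,1)$ and write $\varepsilon=1-\theta$. Constants in this section may depend on $\theta$. Keeping signs in \eqref{chain} gives the odd map of the circle $\R\cup\{\infty\}$
\[
H(y)=y\,\frac{\varepsilon y^2+\gamma-\theta}{(1-\theta\gamma)y^2+\varepsilon\gamma},
\]
and $u_+\in[\varepsilon,1]$. For small $\gamma$, the fixed points $0$ and $\infty$ are repelling. Two of the four complex critical points of $H$ are purely imaginary. The other two are $\pm y_c$, where
\[
y_c=\sqrt{\varepsilon\gamma}\,(1+O(\gamma)),\qquad H(-y_c)=\frac{\theta}{2\sqrt{\varepsilon\gamma}}(1+O(\gamma)).
\]

\begin{lemma}\label{cycle}
Let $\eta\in(0,1)$. For every small $\bar\gamma$ there is $\gamma\in[\bar\gamma,(1+\eta)\bar\gamma]$ for which $y_c$ is periodic and the geometric mean of $u_+$ over its cycle exceeds $1-2(1+\eta)\bar\gamma$.
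\end{lemma}

\begin{proof}
As $\gamma\to0$, $H$ converges smoothly, away from $0$, to the Boole map $B(y)=\varepsilon y-\theta/y$. This is a double cover of the circle. It expands the metric $dy/(1+y^2)$ by the factor
\[
\frac{\varepsilon y^2+\theta}{\varepsilon^2y^2+\theta^2}\ge\frac1{\max\{\varepsilon,\theta\}}>1,
\]
so the iterated preimages of any point are dense.

Let $\bar y$ be the positive zero of $H$, and let $\Psi$ be the inverse of $-H$ on $[y_c,\bar y]$. For small $\gamma$, $\Psi$ is a uniform contraction of $[0,\bar y]$ in this metric. At its fixed point, $u_-=-u_+$, so $u_+=(1-\gamma)/(1+\gamma)$. This fixed point tends to $\zeta=\sqrt{\theta/(1+\varepsilon)}$.

Fix a large $R$, and choose $N$ with $\theta\varepsilon^N/(2\sqrt{\varepsilon\bar\gamma})\in[R,R/\varepsilon]$. We have $H(y)=\varepsilon y(1+O(y^{-2}+\gamma))$ for $y\ge R/2$, and $N=O(\ln(1/\bar\gamma))$. Hence
\[
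H^{N+1}(-y_c)=\frac{\theta\varepsilon^N}{2\sqrt{\varepsilon\gamma}}\big(1+O(R^{-2})+o(1)\big).
\]
As $\gamma$ runs over $[\bar\gamma,(1+\eta)\bar\gamma]$, this point sweeps an interval of length at least $\eta R/4\ge4$ in $[R/2,2R/\varepsilon]$.

Fix finitely many iterated $B$-preimages of $\zeta$ that meet every unit subinterval of $[R/2,2R/\varepsilon]$. One of them, of order $j$ say, lies in the swept interval at distance at least $1$ from its ends. Near this point $H^j$ converges to the local homeomorphism $B^j$. So, on a subinterval of parameters, $H^{N+1+j}(-y_c)$ sweeps across a neighborhood of $\zeta$ that is independent of $\bar\gamma$.

For every large $l$, the intermediate value theorem now gives $\gamma$ with $H^{N+1+j}(-y_c)=\Psi^l(y_c)$. Since $H$ is odd, $y_c$ is periodic. As $l\to\infty$, the geometric mean of $u_+$ over the cycle differs by $o(1)$ from $(1-\gamma)/(1+\gamma)$, which exceeds $1-2\gamma$.
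\end{proof}

The worst-case factor of ME over matrices with condition number $\kappa$ is $(\kappa-1)^2/(\kappa^2+6\kappa+1)=1-8/\kappa+O(\kappa^{-2})$. The next theorem should be compared with this value.

\begin{theorem}\label{fixed}
Let $\theta\in(0,1)$ and $\eta\in(0,1)$. For every sufficiently large $\kappa$ there is a $3\times3$ symmetric positive definite matrix with condition number $\kappa$ such that RelaxME with parameter $\theta$ satisfies, for almost every $x_0$,
\[
\lim_{k\to\infty}\|x_k-x_*\|_A^{1/k}\ge1-\frac{8(1+\eta)}{\kappa}.
\]
\end{theorem}

\begin{proof}
Take $A=\operatorname{diag}(\xi_0,\xi_1,\xi_2)$ with $1=\xi_0<\xi_1<\xi_2=\kappa$. Then $\gamma=\kappa/(\xi_1(\kappa+1-\xi_1))$ takes every value in $[\bar\gamma,1)$, where $\bar\gamma=4\kappa/(\kappa+1)^2\le4/\kappa$. Choose $\xi_1$ so that $\gamma$ is given by Lemma \ref{cycle}.

Let $X_i$ be $\sqrt{|\chi'(\xi_i)|}$ times the $i$-th component of the gradient, with $\chi(\lambda)=\prod_i(\lambda-\xi_i)$. Put $y=X_1/X_0$ and $h=\ln|X_2/X_0|$. Let $d_i$ be the absolute value at $0$ of the $i$-th Lagrange polynomial of the three eigenvalues. By \eqref{face} and $P(0)=1$, a step is the analytic map
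\begin{equation}\label{plane}
y'=y\,\frac{\varepsilon Y-\theta}{\varepsilon Y+\theta y^2},\qquad
h'=h+\ln\frac{\varepsilon Y+\theta e^{-2h}y^2}{\varepsilon Y+\theta y^2},
\end{equation}
where $Y=(d_0+d_2e^{-2h})y^2+d_1$. On $h=0$ it reduces to $H$. Preimages of null sets are null, both under \eqref{plane} and under the unrelaxed first step used in \cite{BGO}.

We have $|h'|\le|h|$, with strict inequality if $y\ne0$ and $h\ne0$. The line $y=0$ is uniformly repelling. Hence $h_k\to0$ for every orbit that never meets $y=0$, and so for almost every orbit. The cycles through $(\pm y_c,0)$ are attracting, because $|\partial h'/\partial h|<1$ on them. In their basin the asymptotic factor is the geometric mean of $u_+$. It remains to show that the closed complement $Z$ of this basin is null.

Write $Z\cap\{h=0\}=Z_0\times\{0\}$. By Fatou's theorem, every attracting or parabolic cycle of a rational map attracts a critical orbit \cite{Milnor}. The imaginary critical points stay on $i\R\cup\{\infty\}$, so all cycles in $Z_0$ are repelling. By Ma\~n\'e's theorem \cite{Mane}, a $C^2$ circle map is uniformly expanding on any proper compact invariant set that contains no critical point and only repelling cycles. Thus $H$ is uniformly expanding on $Z_0$. In particular, $Z_0$ contains no interval.

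On $Z_0\times\{0\}$, the derivative of \eqref{plane} is triangular and $|\partial h'/\partial h|\le1$. Hence some iterate $\mathcal G$ of \eqref{plane} has the following property within a small distance $2\delta$ of this set. It maps nearly horizontal curves to nearly horizontal curves, expands them by a factor at least $3$, and keeps their curvature bounded.

Suppose that $Z$ has positive measure. Almost every orbit in $Z$ converges to $Z_0\times\{0\}$. So some horizontal segment contains a density point $z$ of $Z$ whose orbit converges to this set and stays within distance $\delta$ of it. Let $I_k$ be the subsegment that $\mathcal G^k$ maps onto a curve extending a length $\delta$ on each side of $\mathcal G^k(z)$. The curve $\mathcal G^{k-j}(I_k)$ has length at most $2\delta3^{-j}$, so the distortion of $\mathcal G^k$ on $I_k$ is bounded. The proportion of $Z$ in $\mathcal G^k(I_k)$ therefore tends to one. The same length bound, together with the monotonicity of $|h|$, shows that $h\to0$ uniformly on these curves. A subsequence of them converges to an interval in $Z_0\times\{0\}$, a contradiction.
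\end{proof}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{scalar}}

Here $\gamma$ is small, all constants are absolute, and $o(1)$ refers to $\gamma\to0$. Given $y$, the variable $t$ is uniform on $(0,T)$, where $T=T(y)=2/m\in(2,2/\gamma)$ decreases with $y$. The conditional mean of $\ln|1-\beta t|$ is $F(\beta T)$, where
\[
F(z)=\frac1z\int_0^z\ln|1-\tau|\,d\tau=\frac{z-1}{z}\ln|z-1|-1.
\]
We have $F(0)=0$, $F(1)=F(2)=-1$, and $F(4)<-0.17$. The function $zF'(z)=1+z^{-1}\ln|1-z|$ decreases on $(0,1)$. Let $z_*\in(1,1.28)$ solve $z+\ln(z-1)=0$. Then $F$ decreases on $[0,z_*]$, increases on $[z_*,\infty)$, and $F(z_*)=-z_*$.

\medskip\par\textbf{The stationary law.} Since $|u_+|\le1$ and $\E[|u_-|^{-3/4}\mid y]\le8T^{-3/4}$, we have
\[
\E[(y')^{-3/4}\mid y]\le5(m/y)^{3/4}\le5\gamma^{3/4}y^{-3/4}+5.
\]
For large $y$, the conditional mean of $|u_-/u_+|^{3/4}$ is close to $4/7$. For bounded $y$, we have $y|u_-|\le C/y$ and $\E[|u_+|^{-3/4}\mid y]\le C$. Hence
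\[
\E[(y')^{3/4}\mid y]\le\tfrac23y^{3/4}+Cy^{-3/4}.
\]
Thus $V=y^{3/4}+2Cy^{-3/4}$ satisfies $\E[V'\mid y]\le\frac23V+C'$. The chain is Feller, so it has an ergodic stationary law, and
\begin{equation}\label{moment}
\E[y^{3/4}+y^{-3/4}]\le C''.
\end{equation}
In particular, $c_\gamma:=\E[y/(1+y^2)]$ is bounded away from zero. Stationarity of $\ln y$ gives
\begin{equation}\label{tworates}
r:=r(\gamma)=\E F(\gamma T)=\E F(T).
\end{equation}

\medskip\par\textbf{Its density.} Let $\omega(x)=(1+x^2)^{-1/4}$. We claim that the stationary density $p$ satisfies
\begin{equation}\label{density}
p(x)=c_\gamma\,\omega(x)+O(\gamma^{3/4}x^{-1/4})\qquad(0<x\le2.8).
\end{equation}
The equation $y'=x$ has the solutions $t=(y\pm x)/(y\pm\gamma x)$. The one with the plus sign lies in $(0,T)$ for all $y$, because $y+2/y\ge2\sqrt2>2.8$ and $\gamma$ is small. The transition density is therefore
\[
k(y,x)=\frac{(1-\gamma)my}{2}\left[\frac1{(y+\gamma x)^2}+\frac{\mathbf 1_{\{x<y\}}+\mathbf 1_{\{0<x-y<T(\gamma x-y)\}}}{(y-\gamma x)^2}\right].
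\]
We compare it with $k_0(y,x)=y(1+\mathbf 1_{\{x<y\}})/(2(1+y^2))$. If $y\ge2\gamma x$, the last indicator vanishes and $|k-k_0|\le C(\gamma+\gamma/y)$. If $y<2\gamma x$, then $m\le2\gamma$ and every denominator that occurs is at least $(\gamma x/4)^2$, so $|k-k_0|\le C/x$. In both cases,
\[
|k-k_0|\le C\gamma^{3/4}x^{-1/4}(1+y^{-3/4}).
\]
Integrating against the stationary law and using \eqref{moment}, we get
\[
p(x)=c_\gamma-\int_0^x\frac{y\,p(y)}{2(1+y^2)}\,dy+O(\gamma^{3/4}x^{-1/4}).
\]
The function $c_\gamma\omega$ solves this equation without the error term. Gronwall's inequality gives \eqref{density}.

\medskip\par\textbf{Proof of (A).} Since $\gamma T<2$, we have $-C\gamma T\le F(\gamma T)\le0$. Moreover, $F(\gamma T)\le-1$ when $y\le\sqrt\gamma$. By \eqref{density}, this event has probability $c_\gamma\sqrt\gamma\,(1+o(1))$, and $\E[\gamma T]\le C\sqrt\gamma$. This proves (A).

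\medskip\par\textbf{Proof of (B).} If $1/2\le\beta<1$, then $1<\beta T<T$ and $T>2$. Hence $F(\beta T)<F(T)$, and \eqref{tworates} gives the claim.

Let now $\gamma<\beta<1/2$, and put $G(x)=F(\beta T(x))-F(\gamma T(x))$. We must show $\E G(y)<0$. We first integrate $G$ against the Cauchy density. We have
\begin{equation}\label{average}
F(\beta T)=\frac1{2\beta}\int_0^{2\beta}\ln\Big|1-\frac\xi m\Big|\,d\xi,\qquad
1-\frac{\xi}{m(x)}=\frac{(1-\xi)x^2+\gamma-\xi}{x^2+\gamma}.
\end{equation}
For $\alpha>0$, the integral $\int_0^\infty\ln|\alpha x^2+\alpha'|\,dx/(1+x^2)$ equals $\pi\ln(\sqrt\alpha+\sqrt{\alpha'})$ if $\alpha'\ge0$, and $\frac\pi2\ln(\alpha-\alpha')$ if $\alpha'<0$. Therefore
\[
I(\xi)=\int_0^\infty\ln\Big|1-\frac{\xi}{m(x)}\Big|\frac{dx}{1+x^2}
\]
is constant on $[\gamma,1]$, and $I(\xi)-I(\gamma)\ge\pi\ln(1+\sqrt{\gamma-\xi})$ for $\xi<\gamma$. It follows that
\begin{equation}\label{cauchy}
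\int_0^\infty\frac{G(x)}{1+x^2}\,dx=-\Big(\frac1{2\gamma}-\frac1{2\beta}\Big)\int_0^\gamma\big(I(\xi)-I(\gamma)\big)\,d\xi\le-c\sqrt\gamma\Big(1-\frac\gamma\beta\Big).
\end{equation}
By \eqref{average}, $G$ is the integral of $\ln|1-\xi/m|$ against a signed measure on $[0,1]$ of total variation $2(1-\gamma/\beta)$. Hence
\begin{equation}\label{error}
\int_0^{2.8}|G(x)|\,x^{-1/4}\,dx\le C(1-\gamma/\beta).
\end{equation}

We need two facts about the shape of $G$. First, as a function of $T$, it is negative for $\beta T\le z_*$, positive for $\gamma T\ge z_*$, and increasing in between. It is negative for $T\le8$, since $F(4)<F(\gamma T)$ there. Thus $G$ is positive on $(0,x_\beta)$ and negative on $(x_\beta,\infty)$, for some $x_\beta^2<1/3$.

Second, for $x\ge1$ we have $\beta T\le2$, so $|G|\le1.28$. On this range $|G|$ increases with $T$ as long as $\beta T\le1$, because $zF'(z)$ decreases. When $\beta T\ge1$, we have $|G|\ge1-o(1)$. Consequently
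\[
\sup_{x\ge2.8}|G(x)|\le1.5\,G_0,\qquad\text{where }G_0=\inf_{1\le x\le2.8}|G(x)|.
\]

Put $a=(1+x_\beta^2)^{3/4}\in[1,5/4]$. Then $G(x)\big(\omega(x)-a/(1+x^2)\big)\le0$ for all $x$, and so
\[
\int_0^{2.8}G\omega\,dx-a\int_0^\infty\frac{G\,dx}{1+x^2}
\le-G_0\int_1^{2.8}\Big(\omega-\frac a{1+x^2}\Big)dx+1.5\,G_0\int_{2.8}^\infty\frac{a\,dx}{1+x^2}.
\]
Convexity gives $\int_1^{2.8}\omega\ge1.8\,\omega(1.9)>1.228$. The integrals of $1/(1+x^2)$ over $[1,2.8]$ and $[2.8,\infty)$ are less than $0.443$ and $0.344$. The right-hand side is thus at most $(-0.674+0.645)G_0\le0$.

Finally, we drop the negative contribution of $y>2.8$ and use \eqref{density}, \eqref{cauchy}, and \eqref{error}. For small $\gamma$, uniformly in $\beta$,
\[
\E G(y)\le\big(-c\sqrt\gamma+C\gamma^{3/4}\big)(1-\gamma/\beta)<0.
\]

\medskip\par\textbf{Proof of (C).} We have $J_\pm=(1-\theta(1+P_\pm))/u_\pm$. By (A),
\[
\E\ln|J_+|=\E F(4-\gamma T)-r\le F(4)-r<0.
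\]
Similarly $\E\ln|J_-|=\E D(T-2)$, where $D$ is the bounded continuous function
\[
D(z)=F(2-z)-F(2+z)=\frac{z-1}{z-2}\ln|z-1|-\frac{z+1}{z+2}\ln(z+1).
\]
We bound $D$ using $|\ln u|\le|u-1|/\sqrt u$. On $[0,1]$ this gives $-z\le D(z)\le0$. On $[1,2]$ the first term is at most $\sqrt{z-1}$, and splitting the interval at $3/2$ gives $D\le0.35$. For $z\ge2$, the bound $F\ge-z_*$ gives $\ln u/(u+1)\le0.28$, so
\begin{align*}
D(z)&=\ln\frac{z-1}{z+1}+\frac{\ln(z-1)}{z-2}+\frac{\ln(z+1)}{z+2}\\
&\le-\frac2z+\frac1{\sqrt{z-1}}+0.28\le\frac16+0.28.
\end{align*}
The last inequality amounts to $z^3-13z^2+120z-144\ge0$. Hence $D\le0.45$ everywhere.

Let $D_0(x)=D(2/x^2)$. This is the mean over $\theta$ of
\[
\ln|1-\theta+\theta x^{-2}|-\ln|1-\theta-\theta x^{-2}|.
\]
The integral $\int_0^\infty\ln|1+\alpha x^{-2}|\,dx$ equals $\pi\sqrt\alpha$ for $\alpha>0$ and $0$ for $\alpha<0$. Therefore
\[
\int_0^\infty D_0\,dx=\frac\pi2\Big(\frac\pi2-\sqrt2-\ln(1+\sqrt2)\Big)<-1.138.
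\]
Since $-2/x^2\le D_0\le0$ for $x\ge\sqrt2$, we get $\int_0^{2.8}D_0<-0.423$. Also $\omega\ge0.579$ on $[0,2.8]$, and Jensen's inequality gives
\[
\int_0^{\sqrt2}\omega\,dx\le\sqrt2\,\big(\arctan\sqrt2/\sqrt2\big)^{1/4}<1.283.
\]
It follows that
\[
\int_0^{2.8}D_0\,\omega\,dx\le-0.579\cdot0.423+0.45\,(1.283-0.579\sqrt2)<-0.03.
\]
By \eqref{density}, $\E D_0(y)\le-0.03\,c_\gamma+o(1)$.

To conclude, consider the conditional means of $\ln|J_-|$ and $\ln|J|$ given $y$. Both are bounded above, because the mean over $\theta$ of $\ln^+|P/(1-\theta+\theta P)|$ is bounded for $P\in\R$. Both tend to $D_0(y)$ as $\gamma\to0$, uniformly on $[y_1,\infty)$ for every $y_1>0$. Indeed, $J_-$ and $J$ are ratios of polynomials in $\theta$ of degree at most two with constant term one, and they coincide at $\gamma=0$. The mean logarithm of the absolute value of such a polynomial is continuous in its coefficients. By \eqref{moment}, the mass of $(0,y_1)$ is $O(y_1^{3/4})$. Hence $\E\ln|J_-|$ and $\E\ln|J|$ are at most $-0.03\,c_\gamma+o(1)<0$. $\hfill\square$

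\end{document}
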